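\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Sharp Sample Threshold for Quantum Principal Component Analysis of High-Rank States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum principal component analysis (QPCA) turns copies of a state $\rho$ with eigenvalues $\lambda_1>\lambda_2\ge\cdots$ into its leading eigenvector. We show that its cost is governed by one number, $n_*=\sum_{k\ge2}\lambda_k/(\lambda_1-\lambda_k)^2$. For every such spectrum and every $n$, the least infidelity attainable from $n$ copies lies between $\frac14\min\{1,n_*/n\}$ and $10n_*/n$. For high-rank states, where $\lambda_1$ is small compared with fixed powers of $(\lambda_1-\lambda_2)^2n_*$ and of $1/\log(n+n_*)$, it equals $(1+o(1))\min\{1,n_*/n\}$. QPCA then has a phase transition: below $n_*$ copies every algorithm has vanishing fidelity, and above $n_*$ the optimal fidelity is asymptotically $1-n_*/n$. Given lower bounds on two spectral parameters, a new polynomial-size circuit attains this law. Under an analogous high-rank condition, the circuit gives the same form of guarantee for signed combinations of states, such as deflated or contrastive covariance matrices.
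\end{abstract}
\maketitle

\section{Introduction}

Lloyd, Mohseni and Rebentrost \cite{LMR} observed that copies of a state $\rho$ can generate the evolution $e^{-i\rho t}$, so that phase estimation extracts the principal components of $\rho$ without tomography. Gordon et al.\ \cite{Gordon} explained how to obtain such copies for the uncentered covariance matrix of a dataset. Nghiem \cite{Nghiem} then proposed to convert the copies into a block encoding and to run the power method through the quantum singular value transformation (QSVT) \cite{GSLW}. That proposal raises two questions. It argues that different spectra, in particular high-rank spectra with a gap, favor different algorithms, so one would like to know which feature of the spectrum really sets the cost. It also relies on \emph{differences} of states, both to remove components already found and to center the data, so one would like to know what such differences cost.

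The preparation of a leading eigenvector has been studied in parallel under the name of purity amplification \cite{CEM,LFISC,Grier,Dalzell,LTHC,SSW}. For a fixed nondegenerate spectrum and $n\to\infty$, the optimal infidelity is asymptotic to $n_*/n$ \cite{LFISC,LTHC}, where
\begin{align}
n_*=\sum_{k\ge2}\frac{\lambda_k}{(\lambda_1-\lambda_k)^2}.\label{eq:nstar}
\end{align}
The remainder in this expansion depends on the dimension and on the spectrum. It says nothing about $n$ comparable to $n_*$, where the eigenvector first becomes accessible. Scharnhorst, Spilecki and Wright \cite{SSW} proved a finite-sample bound in terms of the gap, and asked whether the finer quantity \eqref{eq:nstar} also gives one.

We answer this question, for one output copy, with a matching lower bound valid for every spectrum with $\lambda_1>\lambda_2$ (Theorem \ref{thm:all}). Our main result determines the whole curve of optimal fidelity for high-rank states (Theorem \ref{thm:sharp}). In its simplest case, $\lambda_1\to0$ while $\lambda_2/\lambda_1$ stays bounded away from $1$ and $n/n_*\to\alpha\in(0,\infty)$. The optimal fidelity then converges to
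\begin{align*}
\max\{0,\,1-1/\alpha\}.
\end{align*}
This is an analogue of the Baik--Ben Arous--P\'ech\'e transition of classical PCA \cite{BBP,BGN}, and it holds against all quantum channels. The upper bound on the infidelity comes from a new algorithm that uses no representation theory. Under a similar high-rank condition it also handles differences of states that need not commute (Theorem \ref{thm:alg}).

The algorithm keeps the polynomial filtering of \cite{Nghiem}, but applies it to the average swap between one register and all the copies, which are never discarded. This operator behaves like $\rho$ plus free semicircular noise. The link between sums of transpositions and semicircular variables is due to Biane \cite{Biane}, and block encodings of such sums appear in \cite{BW}. Our analysis rests on a completion of the square in the spirit of Lehner's norm formula \cite{Lehner}. The same identity yields the correctness of the algorithm and its optimality.

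Section \ref{sec:review} reviews earlier algorithms, and Section \ref{sec:alg} constructs the new one. Section \ref{sec:opt} determines the optimal fidelity. Section \ref{sec:disc} treats several components and compares the bounds, Section \ref{sec:cov} treats covariance matrices, and Section \ref{sec:out} concludes. The published results that we use are stated in the appendix.

\section{Review of Previous Algorithms}\label{sec:review}

Let $\rho$ be a state on $\mathbb C^d$ with leading eigenvector $\ket v$ and gap $\gamma=\lambda_1-\lambda_2>0$. The optimal fidelity for its spectrum is
\begin{align*}
F(n)=\max_{\Phi}\min_{U}\ \bra vU^\dagger\,\Phi\big((U\rho U^\dagger)^{\otimes n}\big)\,U\ket v .
\end{align*}
Here $U$ ranges over unitaries, and $\Phi$ over all channels with output $\mathbb C^d$. The channel may depend on the spectrum. Clearly $F$ is nondecreasing.

Density matrix exponentiation implements $e^{-i\rho t}$ to error $\epsilon$ with $O(t^2/\epsilon)$ copies \cite{LMR}, and it extends to linear combinations of states \cite{Kimmel}. Testing one candidate vector therefore takes about $\gamma^{-2}$ copies, and about $1/\lambda_1$ candidates are needed. A refined algorithm with constant memory \cite{Dalzell} reaches infidelity $\epsilon$ with $O((\epsilon^{-1}+\lambda_1^{-1})(1-\lambda_1)/\gamma^2)$ copies. Reference \cite{Nghiem} states a count of $\tilde O(\gamma^{-2}\epsilon^{-2})$ for vector error $\epsilon$, which does not display the dependence on the starting vector. Its deflation step raises this count to the power $r$ for $r$ components.

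Protocols based on Schur--Weyl duality act on all copies at once. They give $1-F(n)=O((1-\lambda_1)/(n\gamma^2))$ \cite{SSW}. For $n$ at least of order $\gamma^{-2}\log(1/\gamma)$ they also give
\begin{align}
1-F(n)\le\frac1n\sum_{k\ge2}\frac{\lambda_k}{\gamma(\lambda_1-\lambda_k)}+\text{an explicit remainder},\label{eq:lthc}
\end{align}
which is the main finite-sample bound of \cite{LTHC}. These protocols rely on all inputs being copies of the matrix to be diagonalized.

\section{New Quantum Algorithm for Signed Principal Component Analysis}\label{sec:alg}

A \emph{signed sample} is the state $\ket+\!\bra+\otimes\rho_++\ket-\!\bra-\otimes\rho_-$ of a classical sign and a data register $\mathbb C^d$, where $\rho_\pm\ge0$ have total trace one. Put
\begin{align*}
H=\rho_+-\rho_-,\qquad\tau=\rho_++\rho_-,\qquad\eta=\|\tau\|.
\end{align*}
Let $h$ be a simple eigenvalue of $H$, with eigenvector $\ket v$, at distance $\gamma$ from the rest of the spectrum. Write $P=\ket v\!\bra v$, $Q=I-P$ and $Z=h-H$, and let $R$ be the pseudoinverse of $Z$. Define
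\begin{align*}
n_*=\Tr(\tau R^2),\qquad V=\frac{n_*}n,\qquad x_*=h+\frac{\Tr(\tau R)}n .
\end{align*}
The algorithm is given two numbers $\theta,p>0$ such that
\begin{align}
\theta^2\le\gamma^2n_*,\qquad\tau\ge pP.\label{eq:promise}
\end{align}
Note that $\theta\le1$, $p\le\eta$, $\|H\|\le\eta$ and $\gamma\le2\eta$. Ordinary QPCA is the case $\rho_-=0$, $h=\lambda_1$. There $n_*$ is \eqref{eq:nstar} and one can take $p=\eta=\lambda_1$.

Throughout this section $n\ge n_*$. Energies will be measured in the unit
\begin{align*}
s=\theta/\sqrt n\le\gamma\sqrt V .
\end{align*}

\subsection{The averaged swap operator}

We call $n$ of the samples the \emph{bath}, and one further register $\mathbb C^d$ the \emph{probe}. Let $G_i$ be the sign of sample $i$ times the swap of its data register with the probe. We study
\begin{align*}
X=\frac1n\sum_{i=1}^nG_i .
\end{align*}
Matrices such as $H$, $P$ and $R$ always act on the probe.

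For the analysis only, purify each sample to a vector $\ket\omega$. Let $\Pi_i$ project site $i$ of the bath onto $\ket\omega$, and put $\bar\Pi_i=I-\Pi_i$. The operator $N=\sum_i\bar\Pi_i$ counts \emph{excited} sites. Let $\cH_L$ be the subspace $N\le L$, with arbitrary spectator registers allowed. The operator $g_i=G_i-H$ satisfies $\Pi_ig_i\Pi_i=0$. Hence
\begin{align*}
X=H+a+a^\dagger+\Lambda,\qquad a^\dagger=\frac1n\sum_ig_i\Pi_i,\qquad\Lambda=\frac1n\sum_i\bar\Pi_ig_i\bar\Pi_i ,
\end{align*}
where $a^\dagger$ raises $N$ by one and $\Lambda$ preserves it. In the next four lemmas $L\ge1$ is an integer with
\begin{align*}
\kappa:=\sqrt{\eta L}/\theta\le1/3 .
\end{align*}
This implies $1/n\le\gamma^2/\theta^2\le4\eta^2/\theta^2\le\eta$. The first lemma says that $a^\dagger$ is nearly a free creation operator.

\begin{lemma}[Contraction rule]\label{lem:free}
For every operator $B$ on the probe, the restriction of $aBa^\dagger-\Tr(\tau B)/n$ to $\cH_L$ has norm at most $6\eta L\|B\|/n$.
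\end{lemma}
\begin{proof}
We have $n^2aBa^\dagger=\sum_{i,j}\Pi_ig_iBg_j\Pi_j$. Since $G_iBG_i$ is $B$ acting on data register $i$, the terms with $i=j$ add up to $(n-N)(\Tr(\tau B)-HBH)$. On $\cH_L$ this differs from $n\Tr(\tau B)$ by at most $(L+n\eta^2)\|B\|\le2n\eta L\|B\|$.

Let $i\ne j$. Write $\ket\omega=\sum_x\ket x\otimes W\ket x$, where the second factor holds the sign and the purifying system. Then $\|W\|^2=\eta$. The operator $\Pi_iG_iBG_j\Pi_j$ moves the probe to data register $j$, moves data register $i$ to the probe, and leaves site $i$ in $\ket\omega$. Apart from sign operators, it maps the second factor of site $i$ to that of site $j$ by $WB^{T}W^\dagger$. Its norm is thus at most $\eta\|B\|$. The other three terms of $\Pi_ig_iBg_j\Pi_j$ contain a factor $H$, so $\|\Pi_ig_iBg_j\Pi_j\|\le4\eta\|B\|$.

This operator replaces $i$ by $j$ in the set of excited sites. Decompose $\cH_L$ according to that set. The sum over $i\ne j$ then has at most $Ln$ nonzero blocks in each row and each column, so its norm is at most $4n\eta L\|B\|$.
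\end{proof}

Taking $B=R^2$ gives, for $\psi\in\cH_L$,
\begin{align}
(1-6\kappa^2)V\|\psi\|^2\le\|Ra^\dagger\psi\|^2\le q^2\|\psi\|^2,\qquad q:=\sqrt{(1+6\kappa^2)V}.\label{eq:iso}
\end{align}

\begin{lemma}[Completing the square]\label{lem:square}
Let $D=I-Ra^\dagger$. Then $x_*-X=D^\dagger ZD+\mathcal E$, where $\|\mathcal E\psi\|\le11\kappa s\|\psi\|$ for $\psi\in\cH_L$.
\end{lemma}
\begin{proof}
From $ZR=Q$ and $RZR=R$ we get $D^\dagger ZD=Z-Qa^\dagger-aQ+aRa^\dagger$. Therefore
\begin{align*}
\mathcal E=\big(\Tr(\tau R)/n-aRa^\dagger\big)-Pa^\dagger-aP-\Lambda .
\end{align*}
We bound each term on $\cH_L$. By Lemma \ref{lem:free}, the first has norm at most $6\eta L/(n\gamma)\le6\kappa^2s$. The same lemma with $B=P$ bounds $Pa^\dagger$, and hence $aP$, by $\sqrt{7\eta L/n}=\sqrt7\kappa s$. Finally $\Lambda$ has norm at most $2L/n\le4\kappa^2s$, because $1/\sqrt n\le2\eta/\theta$.
\end{proof}

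Thus a vector of energy near $x_*$ satisfies $Q\psi\approx Ra^\dagger\psi$, and \eqref{eq:iso} forces its infidelity to be about $V$. The next lemma gives three precise forms of this observation.

\begin{lemma}[Vectors of energy $x_*$]\label{lem:spec}
\leavevmode
\begin{enumerate}
\item[(a)] If $h$ is the largest eigenvalue of $H$ and $0\le t\le1$, then every unit vector $\psi\in\cH_L$ satisfies
\[\bra\psi(X-t\gamma Q)\ket\psi\le x_*-t\gamma(V-t-6\kappa^2)+11\kappa s.\]
\item[(b)] If $q<1$, $\psi\in\cH_L$ and $\|\psi\|\le1$, then
\[\|Q\psi\|\le q+\frac{\|(X-x_*)\psi\|+11\kappa s}{\gamma(1-q)}.\]
\item[(c)] Let $q<1$, and let $\varphi$ be a unit vector of the bath and spectators with $N\le L-m$. Then $\psi_\varphi=\sum_{k=0}^m(Ra^\dagger)^k(v\otimes\varphi)$ satisfies
\[(\bra v\otimes I)\psi_\varphi=\varphi,\qquad\|\psi_\varphi\|\le\frac1{1-q},\qquad\|(X-x_*)\psi_\varphi\|\le4q^{m+1}+\frac{11\kappa s}{1-q}.\]
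\end{enumerate}
\end{lemma}
\begin{proof}
Note that $QD\psi=Q\psi-Ra^\dagger\psi$. By \eqref{eq:iso}, $aR$ has norm at most $q$ on $\cH_{L+1}$.

(a) Here $Z\ge\gamma Q$, so $\bra\psi(x_*-X)\ket\psi\ge\gamma\|QD\psi\|^2-11\kappa s$. By Cauchy--Schwarz, \eqref{eq:iso} and $V\le1$,
\[t\|Q\psi\|^2+\|QD\psi\|^2\ge\frac t{1+t}\|Ra^\dagger\psi\|^2\ge t(V-t-6\kappa^2).\]

(b) The vector $\chi=ZD\psi\in\cH_{L+1}$ satisfies $(1-q)\|\chi\|\le\|D^\dagger\chi\|\le\|(X-x_*)\psi\|+11\kappa s$. Moreover $\|Q\psi\|\le\|Ra^\dagger\psi\|+\|\chi\|/\gamma$.

(c) The first two claims follow from $\bra vR=0$ and \eqref{eq:iso}. For the third, use Lemma \ref{lem:square} with $ZD\psi_\varphi=-Z(Ra^\dagger)^{m+1}(v\otimes\varphi)$ and $\|Z\|\le2$.
\end{proof}

To apply these estimates we must know that a computation creates few excitations. We use an exponential weight, as in the Combes--Thomas argument \cite{CT}. Measurements are deferred, so the global state is a vector.

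\begin{lemma}[The bath can be reused]\label{lem:growth}
Suppose a computation starts with the bath in $\ket\omega^{\otimes n}$ and touches it only through controlled evolutions under operators $\pm(X+B)$, for total time $T$. Here $B$ is Hermitian on the probe, and the control may select which register is the probe. Then for integers $1\le\ell\le L$, the part of the state with $N\ge\ell$ has norm at most $e^{7T/\sqrt n-\ell}$ at all times.
\end{lemma}
\begin{proof}
Let $w=e^{\min(N,\ell)}$. Operations outside the bath commute with $w$, and
\[w(X+B)w^{-1}-(X+B)=(e-1)a^\dagger1_{N<\ell}+(e^{-1}-1)1_{N<\ell}\,a .\]
By Lemma \ref{lem:free} with $B=I$, this has norm at most $(e-e^{-1})\sqrt{7/n}\le7/\sqrt n$. So $\|w\psi\|$, initially $1$, grows at relative rate at most $7/\sqrt n$.
\end{proof}

We will twice use the following elementary fact. Let $Y$ be Hermitian with $\|Y\|\le2$, and suppose $Y\le y$ as a quadratic form on $\cH_L$, with $|y|\le2$. Let $\|\psi\|\le1$ and $0<\Delta\le1$. If $\psi$ has norm at most $\zeta$ outside $\cH_L$, and norm at most $\zeta$ on the spectral subspace $Y<y+\Delta$, then
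\begin{align}
\|\psi\|^2=O(\zeta/\Delta).\label{eq:forbid}
\end{align}
Indeed, $\bra\psi(Y-y)\ket\psi$ is at most $O(\zeta)$ and at least $\Delta\|\psi\|^2-O(\zeta)$.

\subsection{The circuit}

Fix $\epsilon\in(0,1/2]$, let $n\ge3$, and assume the \emph{high-rank condition}
\begin{align}
\frac\eta{\sqrt p}\le\frac{c_0\,\theta^3\epsilon^9}{\log^3n},\label{eq:HR}
\end{align}
where $c_0$ is a sufficiently small absolute constant. Since $n_*\ge\theta^2/(4\eta^2)$, it implies
\begin{align}
np\ge n_*p\ge\frac{\log^6n}{4c_0^2\theta^4\epsilon^{18}}.\label{eq:sizes}
\end{align}
In particular $n_*$ exceeds any given constant, and $p\ge1/n$, $\theta\ge n^{-1/4}$, $\epsilon\ge n^{-1/18}$. Also $|x_*|\le\eta+n^{-1/2}\le1/2$.

Our goal is infidelity $(1+\epsilon)V$. This is trivial unless $V\le1-\epsilon/2$, which we assume. Set
\begin{align*}
\delta=\frac{\epsilon^2s}{400}\ge\frac1n,\qquad K=\Big\lceil\frac{6400}{\epsilon^2p}\Big\rceil,\qquad\sigma=\frac{\epsilon\sqrt p}{80}.
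\end{align*}

A \emph{trial} for an interval $\mathcal I$ proceeds as follows.
\begin{enumerate}
\item Take $K$ fresh samples, called seeds, and ignore their signs. Let $X_j$ be $X$ with seed $j$ as the probe.
\item Let $f$ be the filter of Lemma \ref{lem:filter} for $\mathcal I$, with width $\delta$ and error $n^{-30}$. A uniform superposition over $j$ gives a block encoding of $A=K^{-1/2}\sum_j\ket j\otimes f(X_j)$.
\item Transform the singular values of $A$ by an odd polynomial $u$ of degree $O(1/\sigma)$, with $|u|\le1$ on $[-1,1]$ and $u\ge0.9$ on $[\sigma,1]$ (Lemma \ref{lem:qsvt}).
\item Measure the ancillas of the block encoding. If they are all zero, the trial \emph{succeeds}. In that case measure $j$ and return seed $j$, which we then regard as the probe.
\end{enumerate}

A \emph{round} consists of $\lceil40\log n\rceil$ trials for one interval, and succeeds if any of them does. The algorithm starts from $y_-=-1$ and $y_+=1$. While $y_+-y_->\delta$, it runs a round for $[y,1]$, where $y$ is the midpoint. It sets $y_-=y$ on success and $y_+=y$ otherwise. It then runs a final round for $[y_--4\delta,y_-+4\delta]$ and outputs the first register returned, or any register if there is none. All trials use the same bath.

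There are $O(\log^2n)$ trials. By \eqref{eq:sizes} they use at most $\epsilon n$ seeds. The total evolution time is
\[T=O\Big(\frac{\log^3n}{\sigma\delta}\Big)=O\Big(\frac{\sqrt n\log^3n}{\epsilon^3\theta\sqrt p}\Big).\]
Put $m=\lceil80\epsilon^{-1}\log n\rceil$ and $L=2\lceil7T/\sqrt n+m\rceil$. By Lemma \ref{lem:growth}, the state always has norm at most $n^{-30}$ outside $\cH_{L/2}$. By \eqref{eq:HR}, $\kappa^2=O(c_0\epsilon^6)$. For small $c_0$ we therefore have
\begin{align}
\kappa\le10^{-6}\epsilon^3,\qquad q\le1-\epsilon/8 .\label{eq:kappa}
\end{align}

\begin{lemma}[One trial]\label{lem:trial}
\leavevmode
\begin{enumerate}
\item[(a)] For any unit input, the successful branch has norm at most $n^{-28}$ on the spectral subspace of $X$ at distance at least $\delta$ from $\mathcal I$.
\item[(b)] If $[x_*-\delta,x_*+\delta]\subset\mathcal I$, and the bath and spectators are in a unit vector $\varphi$ with $N\le L/2$, then the trial succeeds with probability at least $1/2$.
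\end{enumerate}
\end{lemma}
\begin{proof}
(a) On input $\Psi$ the branch is $A\,\tilde u(A^\dagger A)\Psi$, where $\tilde u(x^2)=u(x)/x$. Markov's inequality for polynomials gives $|\tilde u|\le(\deg u)^2\le n^2$ on $[0,1]$. The factor $A$ contributes at most $n^{-30}$ on the subspace in question.

(b) Lemma \ref{lem:spec}(c) and \eqref{eq:kappa} give $\|\psi_\varphi\|\le8/\epsilon$ and
\begin{align}
\|(I-f(X))\psi_\varphi\|\le n^{-30}\|\psi_\varphi\|+\frac2\delta\Big(4n^{-10}+\frac{88\kappa s}\epsilon\Big)\le\frac1{10}.\label{eq:pass}
\end{align}
Purify a seed as $\ket\tau=\sum_x\tau^{1/2}\ket x\otimes\ket x$, and put $\ket r=\sum_x\bra v\tau^{-1/2}\ket x\ket x$, with the inverse taken on the support. By \eqref{eq:promise}, $\|r\|^2\le1/p$ and $\braket{\tau|w\otimes r}=\braket{v|w}$ for all $w$.

The input is $\Psi=\ket\tau^{\otimes K}\otimes\varphi$. Let $\Xi_j$ be the vector with $\psi_\varphi$ on seed $j$, the bath and the spectators, with $\ket r$ on the purifier of seed $j$, and with $\ket\tau$ on the other seeds. Then $\Xi=K^{-1/2}\sum_j\ket j\otimes\Xi_j$ satisfies
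\[\|\Xi\|\le\frac8{\epsilon\sqrt p},\qquad A^\dagger\Xi=\frac1K\sum_jf(X_j)\Xi_j .\]
Split the $j$th summand according to whether seed $j$ is in $\ket\tau$. By \eqref{eq:pass}, the first part is within $1/10$ of $\Psi$. The second parts are mutually orthogonal, so their average has norm at most $8/(\epsilon\sqrt{pK})\le1/10$. Hence $\|\Psi-A^\dagger\Xi\|\le1/5$.

The projection of $\Psi$ onto the right singular vectors of $A$ with singular value below $\sigma$ thus has norm at most $1/5+\sigma\|\Xi\|\le3/10$. The success probability is at least $0.81\cdot0.91>1/2$.
\end{proof}

We now analyze the whole algorithm when $h$ is the largest eigenvalue. Consider the histories in which the interval of a round contains $[x_*-\delta,x_*+\delta]$. Split an unnormalized branch $\psi$ as $\psi'+\psi''$, with $\psi'$ its projection onto $\cH_{L/2}$. By Lemma \ref{lem:trial}(b), the failing branch of the next trial has squared norm at most
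\[\big(\|\psi'\|/\sqrt2+\|\psi''\|\big)^2\le\tfrac34\|\psi\|^2+3\|\psi''\|^2 .\]
Iterating and summing over histories, the probability that such a round occurs and fails is $O(n^{-11})$.

Next consider the histories in which the interval is $[y,1]$ with $y\ge x_*+3\delta$. By Lemma \ref{lem:spec}(a) with $t=0$, we have $X\le x_*+\delta$ as a form on $\cH_L$. Lemma \ref{lem:trial}(a) and \eqref{eq:forbid} show that such a trial occurs and succeeds with probability $O(n^{-27})$.

Except with probability $n^{-10}$, the search therefore ends with $|y_--x_*|\le3\delta$ and the final round succeeds. Let $\psi$ be the direct sum of the corresponding branches, each taken at its first success in that round. Up to norm $O(n^{-27})$, it lies in $\cH_L$ and in the spectral subspace $|X-x_*|\le8\delta$. Lemma \ref{lem:spec}(b) gives
\[\|Q\psi\|\le q+\frac{72\delta}{\gamma\epsilon}\le\sqrt V\,\big(1+3\kappa^2+0.18\epsilon\big)\le\sqrt V\,(1+\epsilon/5).\]
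Since $V\ge1/n$, the infidelity is at most $\|Q\psi\|^2+n^{-10}\le(1+\epsilon)V$.

Finally, $X$ is an average of $n$ signed swaps, so it has a block encoding with $\tilde O(n\log d)$ gates, including the selection of the seed. Here $\tilde O$ hides powers of $\log n$. Each of the $O(T)$ constant-time evolutions can be implemented to error $n^{-40}$ with $O(\log n)$ uses of this encoding. We have proved the following.

\begin{theorem}[Leading component from signed samples]\label{thm:alg}
Let the largest eigenvalue of $H=\rho_+-\rho_-$ be simple. Let $\epsilon\in(0,1/2]$ and $n\ge\max\{n_*,3\}$, and assume \eqref{eq:promise} and \eqref{eq:HR}. A circuit depending only on $d,n,\epsilon,\theta,p$ uses at most $(1+\epsilon)n$ signed samples and
\[\tilde O\Big(\frac{n^{3/2}\log d}{\epsilon^3\theta\sqrt p}\Big)\]
gates, and outputs a state whose infidelity with $\ket v$ is at most $(1+\epsilon)n_*/n$.
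\end{theorem}

\section{The Optimal Fidelity}\label{sec:opt}

Averaging a channel over the unitary group does not decrease its worst-case fidelity on an orbit. It therefore suffices to consider covariant channels. We use an eigenbasis with $\ket1=\ket v$, write $E_{jk}=\ket j\!\bra k$, and let $J_{jk}$ be the sum of $E_{jk}$ over all data registers.

\subsection{A lower bound from covariance}

The following is a right-logarithmic-derivative bound, of the kind that Marvian used for coherence distillation \cite{Marvian}. We state it for signed samples.

\begin{lemma}\label{lem:rld}
Let $\rho_\pm$ be diagonal with entries $\rho_{\pm,k}$, and put $I_k=\sum_\pm(\rho_{\pm,1}-\rho_{\pm,k})^2/\rho_{\pm,k}\in(0,\infty]$, with $0/0=0$. Suppose a channel on $n$ samples has fidelity at least $F\ge1/2$ for all simultaneous rotations of $(\rho_+,\rho_-,v)$. Then
\[1-F\ge\frac{(2F-1)^2}n\sum_{k\ge2}\frac1{I_k}.\]
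\end{lemma}
\begin{proof}
Let $\Phi$ be the averaged channel and $\Theta$ its input. By covariance $\Phi(\Theta)$ is diagonal, with entries $f_k$ and $f_1\ge F$. Differentiating the covariance relation gives $\Phi([J_{k1},\Theta])=(f_1-f_k)E_{k1}$.

Suppose $I_k<\infty$. Then $[J_{k1},\Theta]=\Theta\mathcal L$, where $\mathcal L$ is the sum over samples of $E_{k1}$ times the sign-dependent factor $(\rho_{\pm,1}-\rho_{\pm,k})/\rho_{\pm,k}$. The summands have mean zero, so $\Tr(\mathcal L^\dagger\Theta\mathcal L)=nI_k$. For $B=\Phi^\dagger(E_{1k})$, the Schwarz inequality for channels gives $\Tr(\Theta B^\dagger B)\le f_k$. Hence
\[(2F-1)^2\le(f_1-f_k)^2=|\Tr(B\Theta\mathcal L)|^2\le nI_kf_k .\]
Divide by $nI_k$ and sum over $k\ge2$.
\end{proof}

For the rest of this section the samples are copies of one state $\rho$. Then $\sum_k1/I_k=n_*$, and the lemma gives
\begin{align}
1-F(n)\ge\tfrac14\min\{1,V\}\qquad\text{and}\qquad1-F(n)\ge(1-4V)V.\label{eq:rld}
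\end{align}
For the first bound we may assume $F(n)\ge3/4$. For the second we may assume $1-F(n)<V<1/4$.

\subsection{An upper bound for every spectrum}

We use the Schur--Weyl notation of the appendix. Consider the protocol of \cite{LFISC,SSW}, which measures the diagram $\nu$ and applies $\Phi_{\nu,1}$ if $\nu_1>\nu_2$. Let $g(\nu)$ be its infidelity given $\nu$, and set $g(\nu)=1$ if $\nu_1=\nu_2$. As in \cite{SSW} we pass to random words. We then bound $\E g(\nu)$ by deleting single letters.

Let $w$ be a word of $n$ independent letters with probabilities $\lambda_k$. Order the alphabet so that the letter of probability $\lambda_1$, written $\star$, is the largest. Let $b(t)$ count the letters $\star$ among the first $t$ positions. Let $\ell(t)$ be the length of a longest weakly increasing subsequence of the other letters among those positions. Put
\[M_n=\max_{0\le t\le n}\,[\ell(t)-b(t)],\]
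and let $t_n$ be the last maximizer. Both $M_n$ and $t_n$ are nondecreasing as the word is extended. The longest weakly increasing subsequence of $w$ has length $\nu_1(w)=b(n)+M_n$.

\emph{Step 1: the last maximizer comes early.} Let $\Gamma(x)=\sum_{k\ge2}\lambda_k/(x-\lambda_k)$. By Lemma \ref{lem:itw}, $\E M_n$ increases to $\Gamma(\lambda_1)\le\lambda_1n_*$. In an infinite word, delete each $\star$ independently with a small probability $\xi$. The result is again a word of independent letters. The formula in Lemma \ref{lem:itw} is unchanged by rescaling all probabilities, so the supremum of $\ell-b$ for the new word has mean $\Gamma((1-\xi)\lambda_1)$. Evaluating at the old maximizer gives
\[\Gamma((1-\xi)\lambda_1)\ge\E M_n+\xi\,\E b(t_n).\]
Let $n\to\infty$ and then $\xi\to0$. Since $\Gamma'(\lambda_1)=-n_*$, monotonicity gives, for every $n$,
\begin{align}
\E b(t_n)\le\lambda_1n_*,\qquad\E\ell(t_n)=\E M_n+\E b(t_n)\le2\lambda_1n_*.\label{eq:early}
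\end{align}

\emph{Step 2: deleting a letter other than $\star$.} Let $\mu$ denote the random diagram of $n-1$ copies, and let $w^j$ be $w$ with position $j$ deleted. Let $\Pi$ be the first-row length of all $n$ registers minus that of the first $n-1$. This observable is the projector onto $\bigoplus_\mu\cV_{\mu+e_1}\otimes\cS_\mu$. With $Q_n$ denoting $Q$ on the last register,
\[\Tr(\rho^{\otimes n}\Pi Q_n)=\sum_\mu\dim\cS_\mu\;s_{\mu+e_1}(\lambda)\,g(\mu+e_1)\ge\lambda_1\E g(\mu+e_1).\]
The inequality uses $s_{\mu+e_1}\ge\lambda_1s_\mu$, which follows by appending $\star$ to the first row of each tableau. On the other hand, permutation invariance and the joint law of diagram and letter counts give
\[n\Tr(\rho^{\otimes n}\Pi Q_n)=\E\sum_{j:\,w_j\ne\star}\big[\nu_1(w)-\nu_1(w^j)\big]\le\E\ell(t_n).\]
Indeed, a position contributes only if it lies in every longest subsequence, and one such subsequence has exactly $\ell(t_n)$ letters other than $\star$. Therefore
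\begin{align}
\E g(\mu+e_1)\le2n_*/n.\label{eq:shift}
\end{align}

\emph{Step 3: deleting a late $\star$.} After $t$ row insertions, the first row of the tableau contains $M_t+b(t)-\ell(t)$ letters $\star$. This number is at least one for $t_n<t\le n$. Suppose that $j>t_n$ and $w_j=\star$. We claim that from time $j$ on, the tableau of $w$ is that of $w^j$ with one extra $\star$ at the end of the first row.

This holds at time $j$. It is preserved when a $\star$ is inserted, and when a letter other than $\star$ is bumped from the first row. If a $\star$ is bumped, at least one remains afterwards. The row therefore had at least two, and the same bump occurs for $w^j$. The claim follows, so $\nu(w)=\nu(w^j)+e_1$. Summing over $j$ and using \eqref{eq:shift},
\[\E\big[(b(n)-b(t_n))\,g(\nu)\big]\le\E\sum_{j:\,w_j=\star}g(\nu(w^j)+e_1)=n\lambda_1\E g(\mu+e_1)\le2\lambda_1n_*.\]

With \eqref{eq:early} this gives $\E[b(n)g(\nu)]\le3\lambda_1n_*$. Since $n_*\ge(1-\lambda_1)/\lambda_1$, Chebyshev's inequality gives $\Pr[b(n)<n\lambda_1/2]\le4n_*/n$. Hence $\E g(\nu)\le6n_*/n+4n_*/n$. Together with \eqref{eq:rld}, this proves the following.

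\begin{theorem}[Every spectrum]\label{thm:all}
For every spectrum with $\lambda_1>\lambda_2$ and every $n\ge1$,
\[\frac14\min\Big\{1,\frac{n_*}n\Big\}\le1-F(n)\le\frac{10\,n_*}n .\]
\end{theorem}

\subsection{The sharp threshold}

Assume now that $n\ge\max\{n_*,3\}$ and that \eqref{eq:HR} holds with $p=\eta=\lambda_1$. We prove that
\begin{align}
1-F(n)\ge(1-\epsilon)V.\label{eq:conv}
\end{align}
For $V<\epsilon/8$ this follows from \eqref{eq:rld}. Otherwise put $t=\epsilon^2/64$ and $\Delta=t^2\gamma$, and note that $\Delta\ge n^{-2}$ by \eqref{eq:sizes}. It suffices to show that $F(n+1)\le1-V+8t$.

By Lemma \ref{lem:cov}, some optimal channel on $n+1$ copies measures $\nu$ and applies $\Phi_{\nu,i}$ for an index $i=i(\nu)$. Write $\mu=\nu-e_i$ and $z=\nu_i-i$. Call $\nu$ \emph{low} if $z\le n(x_*-\Delta)$, and \emph{high} otherwise.

\emph{Low diagrams have negligible fidelity.} Fix $\nu$, and let $\chi$ be the normalized state $\rho_\nu$, embedded in $\cV_\mu\otimes\mathbb C^d$. Write $\langle\cdot\rangle$ for expectations in $\chi$. Let $E_{jk}$ act on the output $\mathbb C^d$, let $J_{jk}$ be the total generators, and put $f_k=\langle E_{kk}\rangle$. The operator $\sum_{j,k}(J_{jk}-E_{jk})E_{kj}$ equals $z$ on the support of $\chi$. Multiplying it by $E_{11}$ gives
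\[zf_1=\sum_k\langle J_{1k}E_{k1}\rangle-df_1 .\]
The relation $\lambda_k\rho E_{1k}=\lambda_1E_{1k}\rho$ implies $\lambda_k\chi J_{1k}=\lambda_1J_{1k}\chi$. For $k\ge2$ it follows that
\[(\lambda_1-\lambda_k)\langle J_{1k}E_{k1}\rangle=\lambda_1\langle[J_{1k},E_{k1}]\rangle=\lambda_1(f_1-f_k).\]
Recall that $nx_*=n\lambda_1+\sum_{k\ge2}\lambda_k/(\lambda_1-\lambda_k)$, and that $J_{11}$ commutes with $E_{11}$. We obtain
\begin{align*}
(nx_*-z)f_1=\big\langle(n\lambda_1+1-J_{11})E_{11}\big\rangle+\sum_{k\ge2}\frac{\lambda_1f_k}{\lambda_1-\lambda_k}
\le\big\langle|J_{11}-n\lambda_1-1|\big\rangle+\frac{\lambda_1}\gamma .
\end{align*}
After averaging over $\nu$, the observable $J_{11}$ is binomial with parameters $n+1$ and $\lambda_1$. Since $\gamma\sqrt n\ge\theta$, the total contribution of low diagrams to the fidelity is at most
\begin{align}
\frac{\sqrt{2n\lambda_1}+2\lambda_1/\gamma}{n\Delta}\le\frac1{t^2}\Big(\frac{\sqrt{2\lambda_1}}\theta+\frac{2\lambda_1}{\theta^2}\Big)\le t,\label{eq:low}
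\end{align}
where the last step uses \eqref{eq:HR}.

\emph{A tail bound for the input.} Regard the last copy as the probe and the others as the bath. Put
\[Y=X-t\gamma Q,\qquad y=x_*-t\gamma V+3\Delta .\]
Apply to the purified input the filter $f(Y)$ for $[y+2\Delta,2]$, with width $\Delta$ and error $n^{-30}$. This takes time $O(\Delta^{-1}\log n)$. By Lemma \ref{lem:growth}, the result has norm at most $n^{-30}$ outside $\cH_L$ for some $L=O(\log n/(t^2\theta))$. For this $L$, condition \eqref{eq:HR} gives $\kappa\le t^2/11$. Lemma \ref{lem:spec}(a) then shows that $Y\le y$ as a form on $\cH_L$. By \eqref{eq:forbid},
\begin{align}
\Tr\big(\rho^{\otimes(n+1)}1_{Y\ge y+2\Delta}\big)\le n^{-20}.\label{eq:tail}
\end{align}

\emph{High diagrams have infidelity nearly $V$.} For high $\nu$ we have $z>0$, so $\mu$ is a Young diagram with $n$ boxes. Let $\Pi_{\nu\mu}$ project onto type $\nu$ for all registers and type $\mu$ for the bath. Define
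\[\Omega=\sum_{\nu\text{ high}}\frac{\dim\cS_\nu}{\dim\cS_\mu}\,\Pi_{\nu\mu}\,\rho^{\otimes(n+1)} .\]
Its trace $\pi$ is the probability that $\nu$ is high. Its probe marginal is the unnormalized output of the channel on that event.

The projectors $\Pi_{\nu\mu}$ are mutually orthogonal and commute with the input, and $\dim\cS_\nu\le(n+1)\dim\cS_\mu$. Hence $\Omega\le(n+1)\rho^{\otimes(n+1)}$. By \eqref{eq:tail}, $\Tr(\Omega Y)\le\pi(y+2\Delta)+\Delta$. On the range of $\Pi_{\nu\mu}$ we have $nX=z$, so $\Tr(\Omega X)\ge\pi(x_*-\Delta)$. Subtracting and dividing by $t\gamma$ gives
\[\Tr(\Omega Q)\ge\pi(V-6t)-t .\]
High diagrams thus contribute at most $\pi(1-V+6t)+t\le1-V+7t$ to the fidelity. Adding \eqref{eq:low} proves \eqref{eq:conv}. We can now state the main result.

\begin{theorem}[Sharp threshold for high-rank states]\label{thm:sharp}
There is an absolute constant $c_1>0$ with the following property. Let $\lambda_1>\lambda_2$, $\theta=\gamma\sqrt{n_*}$, $\epsilon\in(0,1/2]$ and $n\ge1$. If
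\[\lambda_1\le\frac{c_1\,\theta^6\epsilon^{18}}{\log^6(n+n_*+3)},\]
then, in every dimension,
\[(1-\epsilon)\min\Big\{1,\frac{n_*}n\Big\}\le1-F(n)\le(1+\epsilon)\min\Big\{1,\frac{n_*}n\Big\}.\]
\end{theorem}
\begin{proof}
For small $c_1$, condition \eqref{eq:HR} holds with $\epsilon/4$ in place of $\epsilon$ for all sample sizes from $3$ to $n+n_*+3$. Also $n_*\ge\theta^2/\lambda_1^2\ge100/\epsilon$.

For $n\ge n_*$ the lower bound is \eqref{eq:conv}. For $n<n_*$, use $F(n)\le F(\lceil n_*\rceil)$ and \eqref{eq:conv} with $\epsilon/2$. The upper bound is trivial for $n\le(1+\epsilon)n_*$. Otherwise apply Theorem \ref{thm:alg} with accuracy $\epsilon/4$ and bath size $\lfloor n/(1+\epsilon/4)\rfloor\ge n_*$.
\end{proof}

Since $(1-\lambda_1)/\lambda_1^2\le n_*\le1/\gamma^2$, a constant relative gap and $\lambda_1\to0$ keep $\theta$ bounded below and give $\log n_*=O(\log(1/\lambda_1))$. This yields the limit stated in the introduction. Some high-rank assumption is necessary for the transition, because $F(1)\ge\lambda_1$.

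\section{Discussion and Extensions}\label{sec:disc}

\subsection{From one component to several}

Only the binary search used the assumption that $h$ is the largest eigenvalue. If the location $x_*$ is known, the final round alone extracts the eigenvector of any simple eigenvalue. Such rounds can be run for $r$ eigenvalues on the same bath. This multiplies $T$, $L$ and the number of seeds by at most $r$. Inserting a factor $r$ in \eqref{eq:HR} preserves both \eqref{eq:kappa} and the bound of $\epsilon n$ seeds, so the proof is otherwise unchanged.

\begin{corollary}[Several components without deflation]
Let $h_1,\dots,h_r$ be simple eigenvalues of $H$, with associated numbers $n_{*,k}$ and $x_{*,k}$, and let \eqref{eq:promise} hold for each of them. Let $\epsilon\in(0,1/2]$ and $n\ge\max\{3,n_{*,1},\dots,n_{*,r}\}$. Assume \eqref{eq:HR} with $r\eta$ in place of $\eta$, and that each $x_{*,k}$ is given to within $3\delta$. Then $(1+\epsilon)n$ samples suffice to output $r$ registers, the $k$th of which has infidelity at most $(1+\epsilon)n_{*,k}/n$ with the $k$th eigenvector.
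\end{corollary}

For copies of one state, the locations can be computed from its spectrum.

\subsection{Comparison to earlier bounds}

The number $n_*$ is at most the sum in \eqref{eq:lthc}, which is at most $(1-\lambda_1)/\gamma^2$. Theorem \ref{thm:all} therefore implies the single-output bound of \cite{SSW}, and can be much stronger. For example, let $\lambda_1\le1/3$ and $\gamma=\lambda_1^2$, with all eigenvalues beyond the second at most $\lambda_1/2$. Then $n_*=\Theta(\lambda_1^{-3})$, whereas $\gamma^{-2}=\lambda_1^{-4}$. The range of validity of \eqref{eq:lthc} begins beyond the threshold $n_*$, so that bound does not describe the transition.

Reference \cite{Nghiem} distinguishes spectra with a few dominant eigenvalues from spectra with a large gap. As far as copies are concerned, both are covered by one rule: each eigenvalue contributes its weight divided by its squared distance from the top.

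The constant in Theorem \ref{thm:alg} cannot be lowered even when the two signs are nearly balanced. Take $\rho_\pm=\frac12(I/d\pm\gamma P)$ with $\gamma\le1/d$. Then $H=\gamma P$, $\tau=I/d$ and $I_k=\gamma^2d$, so $\sum_k1/I_k=n_*$. Lemma \ref{lem:rld} shows that every channel has worst-case infidelity at least $(1-4V)V$ on this family. Condition \eqref{eq:HR} holds here once $d$ exceeds a constant times $\epsilon^{-18}\log^6n$.

\section{Application to Covariance Matrices}\label{sec:cov}

Let $H=\sum_j\alpha_j\rho_j$ with known real coefficients, normalized so that $\sum_j|\alpha_j|=1$. Choosing $j$ with probability $|\alpha_j|$ and recording the sign of $\alpha_j$ turns one copy of $\rho_j$ into a signed sample. This covers deflation by available copies of an eigenvector. It also covers contrastive PCA \cite{Abid}, where a background covariance is subtracted from that of the data. We have
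\[n_*=\sum_j|\alpha_j|\Tr(\rho_jR^2)\le\gamma^{-2}.\]

If $h\ne0$, the second promise in \eqref{eq:promise} holds with $p=h^2/\eta$. Indeed, $-\tau\le H\le\tau$ gives $H=\tau^{1/2}B\tau^{1/2}$ with $\|B\|\le1$. So $v=Hv/h$ lies in the support of $\tau$, and $\bra v\tau^{-1}\ket v\le\eta/h^2$. Also $n_*\ge(1-\eta)/(4\eta^2)$. Suppose that $h$ and $\gamma$ are both of order $\eta$ and that $\eta\to0$. Then $\theta$ can be taken constant, and Theorem \ref{thm:alg} reaches any fixed fidelity below one with $O(\gamma^{-2})$ samples. Testing candidates one at a time with fresh copies takes about $\gamma^{-3}$ in this regime.

Centering can be handled without signs. As in \cite{Nghiem}, let unit vectors $\ket{x^i}$ with weights $w_i$ be prepared by unitaries that can be controlled. Their centered covariance is $C=\sum_iw_i\ket{x^i}\!\bra{x^i}-\bar x\bar x^\dagger$, where $\bar x=\sum_iw_i\ket{x^i}$. Draw $i$ and $j$ independently, prepare $(\ket0\ket{x^i}+\ket1\ket{x^j})/\sqrt2$, and measure the control in the Hadamard basis. By the classical pairwise formula for a covariance, the minus outcome leaves the unnormalized state
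\[\tfrac14\,\E\,(x^i-x^j)(x^i-x^j)^\dagger=\tfrac12C .\]
Two controlled preparations thus give an exact copy of $C/\Tr C$ with probability $\frac12\Tr C$. Applying Theorem \ref{thm:all} to this state gives a bound that does not involve the number of data points.

\begin{corollary}[Centered PCA]
Suppose that indices can be sampled with probabilities $w_i$, and that $C$ has eigenvalues $\xi_1>\xi_2\ge\cdots$. Its leading eigenvector can be prepared with infidelity at most $\epsilon$ using an expected number
\[O\Big(\frac1\epsilon\sum_{k\ge2}\frac{\xi_k}{(\xi_1-\xi_k)^2}+\frac1{\Tr C}\Big)\]
of controlled preparations.
\end{corollary}

\section{Outlook and Conclusion}\label{sec:out}

The number $n_*$ determines the optimal infidelity of QPCA up to absolute constants whenever the top eigenvalue is simple. For high-rank states it determines the whole limiting curve, and marks the sample size at which the eigenvector first becomes accessible. Filtering the averaged swap operator attains this curve and extends the upper bound to differences of states.

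Three points remain open. The exponents in \eqref{eq:HR} have not been optimized, and we expect the transition under a much weaker condition. For signed samples we have proved optimality only to leading order in $n_*/n$ and on a particular family, so an exact converse near the threshold is missing. Finally, our extension to several components assumes that their locations are known.

\appendix
\section*{Preliminaries}

A unitary is a block encoding of a possibly rectangular matrix $A$ if it implements $A$ when specified input and output ancillas are in $\ket0$.

\begin{lemma}[\cite{GSLW}, Corollary 18, Lemmas 25 and 29, Theorem 58]\label{lem:qsvt}
Let $u$ be a real even or odd polynomial with $|u|\le1$ on $[-1,1]$. The singular value transform of $A$ by $u$ has a block encoding with $O(\deg u)$ uses of a block encoding of $A$ and its inverse. Such polynomials of degree $O(\delta^{-1}\log(1/\xi))$ approximate the sign function, or the indicator of a symmetric interval, to error $\xi$ at distance at least $\delta$ from the jumps. For Hermitian $A$ and $|t|\le1$, the unitary $e^{itA}$ can be implemented to error $\xi$ with $O(\log(1/\xi))$ uses.
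\end{lemma}

\begin{lemma}[Filter]\label{lem:filter}
Let $\mathcal I\subset[-2,2]$ be an interval, $\delta\in(0,1)$ a width and $\xi\in(0,1/2)$ an error. There is a function $f:[-2,2]\to[-1,1]$ with $f\ge1-\xi$ on $\mathcal I$, and $|f|\le\xi$ at distance at least $\delta$ from $\mathcal I$, with the following property. For Hermitian $Y$ with $\|Y\|\le2$, the operator $f(Y)$ has a block encoding that uses controlled evolutions under $\pm Y$ for total time $O(\delta^{-1}\log(1/\xi))$.
\end{lemma}
\begin{proof}
Let $y$ be the midpoint of $\mathcal I$. The operator $\sin((Y-y)/4)$ is the average of the two unitaries $\mp ie^{\pm i(Y-y)/4}$. The function $\sin((x-y)/4)$ has derivative at least $1/8$ on $[-2,2]$. Apply the even polynomial of Lemma \ref{lem:qsvt}.
\end{proof}

We also use standard facts on Schur--Weyl duality; see \cite[Sec.~2]{SSW}. One has $(\mathbb C^d)^{\otimes n}=\bigoplus_\nu\cV_\nu\otimes\cS_\nu$, where $\nu$ ranges over Young diagrams with $n$ boxes and at most $d$ rows. The factors are irreducible representations of the unitary and symmetric groups. Accordingly $\rho^{\otimes n}=\bigoplus_\nu\rho_\nu\otimes I$, and $\Tr\rho_\nu$ is the Schur polynomial $s_\nu(\lambda)$. The restriction of $\cS_\nu$ to permutations of $n-1$ registers is $\bigoplus_i\cS_{\nu-e_i}$. By Frobenius reciprocity, $\dim\cS_\nu\le n\dim\cS_{\nu-e_i}$.

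The joint law of $\nu$ and the occupation numbers $J_{kk}$ in $\rho^{\otimes n}$ is that of the row-insertion (RSK) shape and the letter counts of a word with independent letters of law $\lambda$. This holds for any order of the alphabet. The first row has the length of a longest weakly increasing subsequence. Erasing the largest letter from the insertion tableau gives the tableau of the remaining subword.

\begin{lemma}[Covariant channels; see \cite{LFISC,LTHC}]\label{lem:cov}
On inputs $\rho^{\otimes n}$, a covariant channel with output $\mathbb C^d$ acts by measuring $\nu$ and applying to $\cV_\nu$ a mixture of the channels $\Phi_{\nu,i}$. Here $\mu=\nu-e_i$ is nonincreasing, possibly with a negative last entry, and $\Phi_{\nu,i}$ is the embedding $\cV_\nu\subset\cV_\mu\otimes\mathbb C^d$ followed by the trace over $\cV_\mu$. If $J^\mu_{jk}$ are the generators on $\cV_\mu$, then $\sum_{j,k}J^\mu_{jk}\otimes E_{kj}$ equals $\nu_i-i$ on the embedded copy of $\cV_\nu$.
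\end{lemma}

The first statement holds because $\cV_\nu\otimes\overline{\mathbb C^d}=\bigoplus_i\cV_{\nu-e_i}$ is multiplicity free, so a covariant Choi operator is a combination of the corresponding projectors. The second follows from the value $\sum_j\nu_j(\nu_j+d+1-2j)$ of the quadratic Casimir operator.

\begin{lemma}[Its, Tracy and Widom \cite{ITW}; see also \cite{OW}]\label{lem:itw}
For a word of $n$ independent letters with probabilities $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$,
\[\lim_{n\to\infty}\big(\E\nu_1-n\lambda_1\big)=\sum_{k\ge2}\frac{\lambda_k}{\lambda_1-\lambda_k}.\]
\end{lemma}

\end{document}
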